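\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\M{\mathcal{M}}
\def\Pm{\mathcal{P}_m}
\def\qed{\hfill$\Box$}

\title{Sharp minimax signal detection under pairwise Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marteau and Sapatinas showed that the classical separation rates in the sequence model persist when the noise is only pairwise Gaussian, with decaying correlations. We ask whether the classical constants persist too. They do not, and we find the minimax separation radius over Sobolev ellipsoids up to a factor $1+o(1)$, for all error probabilities with $\alpha+\beta<1$. The sum $z_\alpha+z_\beta$ of Gaussian quantiles is replaced by $\sqrt{(1-\alpha)/\alpha}+\sqrt{(1-\beta)/\beta}$ for non-randomized tests, and by the strictly smaller number $\sqrt{(\alpha+\beta)(1-\alpha-\beta)/(\alpha\beta)}$ for randomized tests. Thus, although infinitely many continuous variables are observed, external randomization halves the minimax sum of errors whenever that sum is below one. If any $m$ noise coordinates are jointly Gaussian, the same halving occurs for small equal error probabilities, and the constants are given by the Christoffel function of the Hermite polynomials. The lower bounds come from a representation theorem for arbitrary tests based on $m$-wise independent observations, which also gives an asymptotic Neyman--Pearson lemma for such observations.
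\end{abstract}

\section{Introduction}

Suppose that the observations $y=(y_k)_{k\in\N}$ follow the sequence model (SM)
\begin{equation}\label{SM}
y_k=b_k\theta_k+\varepsilon\,\xi_k,\qquad k\in\N=\{1,2,\dots\}.
\end{equation}
The signal $\theta\in l^2(\N)$ is unknown, while the noise level $\varepsilon>0$ and the sequence $b_k=k^{-t}$, $t\ge0$, are known. The problem is well-posed for $t=0$ and mildly ill-posed for $t>0$. Only low-dimensional marginals of the noise are assumed to be Gaussian. For $m\in\{2,3,\dots,\infty\}$ and a non-negative sequence $\rho=(\rho_j)_{j\ge1}$, let
\begin{equation}\label{Xi}
\Xi_m(\rho)=\left\{\xi:\ \begin{array}{l}\text{any $m$ of the $\xi_k$ are jointly Gaussian},\\ \E[\xi_k]=0,\quad \E[\xi_k^2]=1,\quad |\E[\xi_k\xi_l]|\le\rho_{|k-l|}\ \text{ for } k\ne l\end{array}\right\}.
\end{equation}
Here are three instances.
\begin{itemize}
\item The class $\Xi_\infty(0)$ consists of Gaussian white noise, which is the classical setting.
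\item The class $\Xi_m(0)$ consists of the $m$-wise independent standard Gaussian sequences. One such sequence is obtained by applying the Gaussian quantile function to $U_0+kU_1+\dots+k^{m-1}U_{m-1}\bmod 1$, where the $U_j$ are independent and uniform on $[0,1]$.
\item The class $\Xi_2(\rho)$ with $\rho_j=cj^{-\gamma}$ is Assumption $\mathcal H_{\mathcal D}$ of Marteau and Sapatinas \cite{MS}.
\end{itemize}

In the classical setting, the minimax separation radius is known with its exact constant; see \cite{Erm}, \cite{IS} and, for inverse problems, \cite{ISS}. Rates for correlated, jointly Gaussian noise are studied in, e.g., \cite{KG}, \cite{WYT}. Marteau and Sapatinas \cite{MS} proved that a fourth moment bound alone slows the separation rates down to the estimation rates, and that $\mathcal H_{\mathcal D}$ with $\gamma>1/2$ restores the classical ones. Their assumption concerns pairs only, because their test is calibrated through the mean and variance of a quadratic statistic. Such a calibration is far more conservative than the use of Gaussian quantiles.

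We ask how much of this loss is unavoidable. The assumption fixes much more than two moments of one statistic, and a test may be any function of the whole sequence. Nevertheless, we prove that a weighted quadratic test calibrated by the Chebyshev--Cantelli inequality is asymptotically exactly minimax among all non-randomized tests. We also prove that randomized tests do strictly better, and we find their exact constant. No such gap exists in the classical setting. Both findings extend to every finite $m$ for small equal error probabilities.

Two other lines of work are close to ours. The first concerns a \emph{given} function of $m$-wise independent variables. The central limit theorem can fail for such variables \cite{Jan}. Extremal expectations are dual to polynomial majorants \cite{Baz}, \cite{BGP}, \cite{OZ}, and Benjamini, Gurel-Gurevich and Peled \cite{BGP} brought in the classical moment problem to bound them. We use both ideas. The second line concerns a \emph{single} observation of which only some moments are known. There, linear rules are analysed through Cantelli-type inequalities \cite{LEBJ}, and the worst Bayes error is studied in \cite{FG}, \cite{Nis}, \cite{Las}. For unit variances and means at distance $u$, the least possible total variation distance is $u^2/(4+u^2)$ \cite{Nis}, and a factor two separates the two bounds of \cite{FG}. So the one-dimensional quantities below are largely familiar. Our contribution is to show that they govern \emph{all} tests in the full experiment, separately for randomized and non-randomized tests.

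Throughout, $Z$ is a standard Gaussian variable, $z_\alpha$ is its upper $\alpha$-quantile, and $x_+=\max(x,0)$. We write $\nu g=\int g\,d\nu$. The monic Hermite polynomials are denoted by $H_j$, so that $\E[H_j(Z)^2]=j!$, and $\zeta_j$ is the largest zero of $H_j$.

\section{Minimax Signal Detection}

Fix $s>0$. The hypotheses are
\[
H_0:\theta=0\quad\text{and}\quad H_1:\theta\in\Theta(r)=\Big\{\theta:\ \sum_{k}k^{2s}\theta_k^2\le1,\ \|\theta\|\ge r\Big\}.
\]
A test is a measurable function $\Psi(y)\in[0,1]$, the probability of rejecting the null hypothesis. It is \emph{non-randomized} if its values lie in $\{0,1\}$. Following \cite{MS}, its type I and type II error probabilities are
\[
\sup_{\xi\in\Xi_m(\rho)}\E_{0,\xi}[\Psi]\qquad\text{and}\qquad\sup_{\theta\in\Theta(r),\ \xi\in\Xi_m(\rho)}\E_{\theta,\xi}[1-\Psi].
\]
We fix $\alpha,\beta>0$ with $\alpha+\beta<1$.

\begin{definition}
The minimax separation radius $\tilde r_\varepsilon$ is the infimum of the $r>0$ for which some non-randomized test has error probabilities at most $\alpha$ and $\beta$. The radius $\tilde r_\varepsilon^{\,\mathrm{rand}}$ is defined in the same way, with all tests allowed.
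\end{definition}

Radii are conveniently measured on the scale of the classical signal-to-noise ratio
\begin{equation}\label{ueps}
u_\varepsilon(r)=\sqrt{c_{s,t}}\;\varepsilon^{-2}r^{2+\tau/(2s)},\qquad \tau=4t+1,\qquad c_{s,t}=(\tau+2s)\Big(\frac{\tau}{\tau+4s}\Big)^{1+\tau/(2s)}.
\end{equation}
For Gaussian white noise, both radii satisfy $u_\varepsilon(\cdot)\to z_\alpha+z_\beta$ as $\varepsilon\to0$; see \cite{Erm}, \cite{ISS}.

\begin{definition}
Let $V_N$ be the maximum of $N^{-1}\sum_{k,l}\Sigma_{kl}^2$ over the $N\times N$ correlation matrices with $|\Sigma_{kl}|\le\rho_{|k-l|}$ for $k\neq l$. The variance factor of $\rho$ is $V=\sup_NV_N$.
\end{definition}

Clearly $1\le V\le1+2\sum_j\rho_j^2$. Toeplitz matrices give equality on the right when $(1,\rho_1,\rho_2,\dots)$ is positive definite. By P\'olya's convexity criterion, this is so for $\rho_j=cj^{-\gamma}$ with $\gamma>0$ and $c\le1/2$. Since $V$ is monotone in $\rho$, for any $c>0$ the variance factor of $cj^{-\gamma}$ is finite exactly when $\gamma>1/2$.

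\section{Control of the Upper and Lower Bounds}

In this section, $m$ is finite and $\ell=\lfloor m/2\rfloor$.

\subsection{Two quadratic tests and the upper bound}

Let $\omega(x)=x^{2t}(1-x^{2s})_+$ for $x\ge0$, and set
\[
I_0=\int_0^1x^{2t}\omega(x)\,dx=\frac{2s}{\tau(\tau+2s)},\qquad I_1=\int_0^1x^{2t+2s}\omega(x)\,dx=\frac{2s}{(\tau+2s)(\tau+4s)},
\]
and $I_2=\int_0^1\omega^2=I_0-I_1$. Define the bandwidth $D=D(r)$ by the first equality in
\begin{equation}\label{Dr}
D^{-2s}=\frac{r^2I_1}{I_0},\qquad u_\varepsilon(r)^2=\frac{r^4I_2}{2\varepsilon^4D^\tau I_0^2}.
\end{equation}
The second equality is then a rewriting of (\ref{ueps}). We use Ermakov's statistic \cite{Erm}, \cite{ISS}, rescaled by $\sqrt V$:
\[
T_D=\sum_kw_k(\varepsilon^{-2}y_k^2-1),\qquad w_k=\frac{\omega(k/D)}{\sqrt{2V\sum_l\omega(l/D)^2}}.
\]
It will be calibrated through the kernel
\[
K(z,x)=\sum_{j=0}^{\ell}\frac{H_j(z)H_j(x)}{j!},\qquad K(x)=K(x,x).
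\]
The function $1/K$ is the Christoffel function of the Gaussian law. We have $K(x)=1+x^2$ for $\ell=1$, and $K(x)=(3+x^4)/2$ for $\ell=2$. The following facts belong to the classical theory of the moment problem \cite{Akh}. Section \ref{s:kernel} proves them in the form that we need.

\begin{lemma}\label{lem:kernel}
\begin{itemize}
\item[(a)] The function $K$ is even and strictly increasing on $[0,\infty)$, and $1/K$ is convex on $[\zeta_{\ell+1},\infty)$.
\item[(b)] A non-negative polynomial $F$ of degree at most $m$ satisfies $F(x)\le K(x)\E[F(Z)]$ for all $x$.
\item[(c)] For $x>\zeta_\ell$, the polynomial $K(\cdot,x)$ has $\ell$ real zeros, the largest of which is some $x_-<x$. The function
\[
\Lambda_x(z)=\frac{K(z,x)^2}{K(x)}\,\mathbf 1_{\{z\ge x_-\}}
\]
is convex and non-decreasing, with $\Lambda_x(x)=K(x)$ and $\Lambda_x'(x)=K'(x)$. For each $\sigma\in(0,1]$, there is a polynomial $\pi\ge\Lambda_x$ of degree $2\ell$ with $\E[\pi(\sigma Z)]\le1$.
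\end{itemize}
\end{lemma}

Our tests have the form $\varphi(T_D)$. Given $x,x'>\zeta_\ell$, there is a non-randomized and a randomized calibration:
\begin{align}
&\alpha K(x)=\beta K(x')=1, &&\varphi(z)=\mathbf 1_{\{z\ge x\}};\tag{N}\\
&\alpha K(x)+\beta K(x')=1,\quad \alpha K'(x)=\beta K'(x'), &&\varphi(z)=\min\{1,\alpha\Lambda_x(z)\}.\tag{R}
\end{align}

\begin{proposition}\label{prop:upper}
Let $\sum_j\rho_j^2<\infty$, and let $x,x'>\zeta_\ell$ and $\varphi$ be as in (N) or as in (R). Suppose that $u_\varepsilon(r_\varepsilon)=u\sqrt V$ for a constant $u>x+x'$. Then the error probabilities of $\varphi(T_{D(r_\varepsilon)})$ at radius $r_\varepsilon$ are at most $\alpha+o(1)$ and $\beta+o(1)$ as $\varepsilon\to0$.
\end{proposition}

\noindent Section \ref{s:upper} contains the proof.

\subsection{A representation theorem and the lower bound}

We first treat two simple hypotheses on the marginals of $m$-wise independent observations. For each $n$, let $P_i\ll Q_i$, $1\le i\le N_n$, be probability measures on arbitrary measurable spaces. The dependence on $n$ is omitted from the notation. Put $Q=\bigotimes_iQ_i$, $P=\bigotimes_iP_i$ and $f_i=dP_i/dQ_i-1$, and assume that
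\begin{equation}\label{LAN}
\sum_iQ_if_i^2\to u^2,\quad 0<u<\infty,\qquad\text{and}\qquad\sum_iQ_if_i^4\to0.
\end{equation}
For independent observations, this gives the Gaussian limit experiment $Z$ versus $Z+u$. Let $\M_m(Q)$ be the set of probability measures $\nu\ll Q$ under which any $m$ coordinates have the same joint law as under $Q$. Define $\M_m(P)$ likewise.

\begin{thm}\label{thm:rep}
Assume (\ref{LAN}), and let $\Psi_n$ be tests such that
\begin{equation}\label{errors}
\limsup_n\sup_{\nu\in\M_m(Q)}\nu\Psi_n\le\alpha,\qquad\limsup_n\sup_{\nu\in\M_m(P)}\nu(1-\Psi_n)\le\beta.
\end{equation}
Then there is a pair $(F,G)$ of random non-negative polynomials on $\R$, of degree at most $m$ and independent of $Z$, with the following properties.
\begin{itemize}
\item[(i)] $\E[F(Z)]\le\alpha$ and $\E[G(Z+u)]\le\beta$.
\item[(ii)] Almost surely, $F+G\ge1$ on $\R$. If the $\Psi_n$ are non-randomized, then almost surely $\max(F,G)\ge1$ on $\R$.
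\item[(iii)] The coefficients of $x^m$ in $F$ and in $G$ are not random.
\end{itemize}
\end{thm}

\noindent Section \ref{s:rep} contains the proof.

\medskip\noindent\textbf{Remark:} The statement is modelled on Le Cam's asymptotic representation theorem for tests (see \cite{vdV}, Chapter 15). In that theorem, non-randomized tests can converge to randomized ones, since the data supply their own random numbers. Here, the distinction survives in the limit through (ii). Property (iii) restricts the use that a test can make of random numbers extracted from the data.

\medskip
The next proposition transfers the theorem to the composite alternative of the SM (\ref{SM}). The usual symmetrization of the test over the signs of $\theta$ is not available, because it would make the test randomized. We select a single sign pattern instead.

\begin{proposition}\label{prop:lower}
Let $\rho$ be arbitrary, and let $u_\varepsilon(r_\varepsilon)=u_0$ for a constant $u_0>0$. Suppose that, along a sequence $\varepsilon\to0$, there are tests with error probabilities at most $\alpha$ and $\beta$ at radius $r_\varepsilon$. Then, for every $u>u_0/\sqrt V$, there are an array satisfying (\ref{LAN}) and tests satisfying (\ref{errors}). These tests are non-randomized if the original ones are.
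\end{proposition}

\noindent Section \ref{s:lower} contains the proof. The case $V=\infty$ is included, with $u_0/\sqrt V=0$.

\section{Minimax Separation Radius under Pairwise Gaussian Noise}

\begin{thm}\label{thm:main}
Let $m=2$, $\sum_j\rho_j^2<\infty$ and $\alpha+\beta<1$. Set
\[
\kappa=\sqrt{\frac{1-\alpha}{\alpha}}+\sqrt{\frac{1-\beta}{\beta}},\qquad\kappa^{\mathrm{rand}}=\sqrt{\frac{(\alpha+\beta)(1-\alpha-\beta)}{\alpha\beta}}.
\]
Then, as $\varepsilon\to0$,
\begin{equation}\label{sharp}
u_\varepsilon(\tilde r_\varepsilon)\to\kappa\sqrt V\qquad\text{and}\qquad u_\varepsilon(\tilde r_\varepsilon^{\,\mathrm{rand}})\to\kappa^{\mathrm{rand}}\sqrt V.
\end{equation}
That is,
\[
\tilde r_\varepsilon^{\,2}=(1+o(1))\Big(\frac{\kappa^2V\varepsilon^4}{c_{s,t}}\Big)^{2s/(4s+4t+1)},
\]
and similarly for the randomized radius. If instead $V=\infty$, both quantities in (\ref{sharp}) tend to infinity.
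\end{thm}

\noindent Section \ref{s:main} contains the proof.

\medskip\noindent\textbf{Remarks:}
\begin{itemize}
\item Randomization always helps, since $(\kappa^{\mathrm{rand}})^2<\alpha^{-1}+\beta^{-1}-2<\kappa^2$. For fixed $\alpha+\beta$, both constants are decreasing functions of $\alpha\beta$, so they are smallest when $\alpha=\beta$. Hence, if $u_\varepsilon(r_\varepsilon)=u\sqrt V$, the minimax sum of the two error probabilities tends to
\[
\min\Big\{1,\frac{8}{4+u^2}\Big\}\ \text{ without randomization},\qquad\frac{4}{4+u^2}\ \text{ with randomization}.
\]
For $u\le2$, no non-randomized test does asymptotically better than guessing.
\item At a given radius, the required precision $\varepsilon^{-2}$ is proportional to the limit in (\ref{sharp}). For $\alpha=\beta=0.05$, non-randomized tests need about $2.65$ times the precision that suffices for jointly Gaussian noise. Randomization saves about $31\%$ of this amount (see Table \ref{tab}).
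\item For $\rho_j=cj^{-\gamma}$, the classical rate holds if and only if $\gamma>1/2$. So the sufficient condition of \cite{MS} is also necessary. The factor $V$ shows that the off-diagonal part of the variance has, in general, the same order as the diagonal part. The symbol $o(\cdot)$ in Proposition 5.1 of \cite{MS} should therefore be $O(\cdot)$, which suffices for the rates obtained there.
\end{itemize}

\section{Stronger Conditions on the Noise}

We now require larger groups of coordinates to be jointly Gaussian. For $a<1/K(0)$, let $x_a$ be the positive solution of $K(x_a)=1/a$.

\begin{thm}\label{thm:m}
Let $\sum_j\rho_j^2<\infty$.
\begin{itemize}
\item[(a)] If $m<\infty$ and $\alpha=\beta\le1/(2K(\zeta_{\ell+1}))$, then (\ref{sharp}) holds with
\[
\kappa=2x_\alpha\qquad\text{and}\qquad\kappa^{\mathrm{rand}}=2x_{2\alpha}.
\]
\item[(b)] If $m<\infty$ and the equations in (R) have a solution $x,x'>\zeta_\ell$, then the second limit in (\ref{sharp}) holds with $\kappa^{\mathrm{rand}}=x+x'$.
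\item[(c)] If $m=\infty$ and $\alpha,\beta<1/2$, then (\ref{sharp}) holds with $\kappa=\kappa^{\mathrm{rand}}=z_\alpha+z_\beta$.
\end{itemize}
\end{thm}

\noindent Section \ref{s:m} contains the proof.

\medskip\noindent\textbf{Remark:} In the range of (a), randomization exactly halves both error probabilities, however large $m$ is. Passing from $m=2\ell$ to $m=2\ell+1$ changes neither constant. The range is $\alpha\le1/4$ for $m=2,3$ and $\alpha\le1/12$ for $m=4,5$. Part (c), which is classical for $\rho=0$, is included for comparison.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|cc|cc|}
\hline
 & & \multicolumn{2}{c|}{$\alpha=0.05$} & \multicolumn{2}{c|}{$\alpha=0.01$}\\
$m$ & $\kappa$ & $\kappa$ & $\kappa^{\mathrm{rand}}$ & $\kappa$ & $\kappa^{\mathrm{rand}}$\\
\hline
$2,\,3$ & $2(1/\alpha-1)^{1/2}$ & $8.72$ & $6.00$ & $19.90$ & $14.00$\\
$4,\,5$ & $2(2/\alpha-3)^{1/4}$ & $4.93$ & $4.06$ & $7.49$ & $6.28$\\
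$\infty$ & $2z_\alpha$ & $3.29$ & $3.29$ & $4.65$ & $4.65$\\
\hline
\end{tabular}
\caption{\textit{Exact separation constants over $\Xi_m(\rho)$ when $\alpha=\beta$.}}\label{tab}
\end{table}

These constants do not depend on the sequence model. They give the following asymptotic Neyman--Pearson lemma for $m$-wise independent observations, proved in Section \ref{s:NP}.

\begin{corollary}\label{cor:NP}
Assume (\ref{LAN}), and let $m,\alpha,\beta,\kappa,\kappa^{\mathrm{rand}}$ be as in Theorem \ref{thm:main} or Theorem \ref{thm:m}(a). Tests satisfying (\ref{errors}) exist if and only if $u\ge\kappa^{\mathrm{rand}}$. Non-randomized ones exist if and only if $u\ge\kappa$.
\end{corollary}

\section{Concluding Remarks}

Pairwise Gaussian noise preserves the classical rate and the classical test statistic, but it changes the optimal calibration and the constant. For $m=2$ and square-summable $\rho$, we have determined the constants for all non-trivial error probabilities. For $3\le m<\infty$, Theorem \ref{thm:rep} gives lower bounds for every $(\alpha,\beta)$, but we have matched them only in the ranges of Theorem \ref{thm:m}. When $V=\infty$, we have shown only that the classical rate fails.

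\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kernel}}\label{s:kernel}

(a) Each $H_j^2$ is even. The relations $H_j'=jH_{j-1}$ and $xH_j=H_{j+1}+jH_{j-1}$ give
\[
K'(x)=2\sum_{j=1}^\ell\frac{H_j(x)H_{j-1}(x)}{(j-1)!}=2x\sum_{\substack{0\le j<\ell\\ \ell-j\text{ odd}}}\frac{H_j(x)^2}{j!},
\]
so $K$ is strictly increasing on $[0,\infty)$. The Christoffel--Darboux formula reads
\begin{equation}\label{CD}
K(z,x)=\frac{H_{\ell+1}(z)H_\ell(x)-H_\ell(z)H_{\ell+1}(x)}{\ell!\,(z-x)}.
\end{equation}
For $x>\zeta_{\ell+1}$, let $S_j=\sum_i(x-t_i)^{-j}$, where the $t_i$ are the zeros of $H_{\ell+1}$. Letting $z\to x$ in (\ref{CD}) gives $(\ell+1)!\,K=(H_{\ell+1}')^2-H_{\ell+1}H_{\ell+1}''=H_{\ell+1}^2S_2$. Therefore
\[
(\ln K)''=-2S_2^{-2}\,(S_2^3-3S_2S_4+2S_3^2).
\]
We have $S_3^2\ge S_6$. Moreover, $S_2^3-3S_2S_4+2S_6$ is the sum of $[(x-t_i)(x-t_j)(x-t_k)]^{-2}$ over distinct $i,j,k$. So $(\ln K)''\le0$, and $1/K$ is convex.

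(b) The degree of $F$ is even, hence at most $2\ell$. Thus $F$ is a sum of squares of polynomials $A$ of degree at most $\ell$. For each of them, $A(x)=\E[A(Z)K(Z,x)]$. Since $\E[K(Z,x)^2]=K(x)$, the Cauchy--Schwarz inequality gives $A(x)^2\le K(x)\E[A(Z)^2]$.

(c) The zeros of $H_\ell$ cut $\R$ into $\ell+1$ intervals. On each, $H_{\ell+1}/H_\ell$ increases from $-\infty$ to $+\infty$. The point $x$ lies in the last interval, so by (\ref{CD}), $K(\cdot,x)$ has one zero in each of the others. Hence $\pi_0=K(\cdot,x)^2/K(x)$ is increasing and convex on $[x_-,\infty)$ and vanishes at $x_-$. This gives the shape of $\Lambda_x$. Its value and derivative at $x$ follow from the symmetry of the kernel.

Note that $\E[\pi_0(Z)]=1$. If $x_-\ge0$, then $\Lambda_x(z)\le\Lambda_x(z/\sigma)$ for all $z$, and we take $\pi(z)=\pi_0(z/\sigma)$. If $x_-<0$, then $\pi_0$ has non-negative coefficients, so $\E[\pi_0(\sigma Z)]\le1$, and we take $\pi=\pi_0$.\qed

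\subsection{Proof of Proposition \ref{prop:upper}}\label{s:upper}

\underline{Majorants of the test:} Under both calibrations,
\begin{equation}\label{sandwich}
\varphi(z)\le\alpha\Lambda_x(z)\quad\text{and}\quad1-\varphi(z)\le\beta\Lambda_{x'}(x+x'-z)\qquad\text{for all }z\in\R.
\end{equation}
For (N), this follows from the monotonicity of $\Lambda_x$ and $\Lambda_{x'}$. For (R), the convex function $z\mapsto\alpha\Lambda_x(z)+\beta\Lambda_{x'}(x+x'-z)$ has value $1$ and derivative $0$ at $x$, so it is at least $1$ everywhere.

\medskip\noindent\underline{The mean of $T_D$:} Here $r_\varepsilon\to0$ and $D\to\infty$. Put $\mu_k=b_k\theta_k/\varepsilon$ and $v=\E_{\theta,\xi}[T_D]=\sum_kw_k\mu_k^2$. For $\theta\in\Theta(r_\varepsilon)$,
\[
\sum_k\omega(k/D)b_k^2\theta_k^2=D^{-2t}\sum_k\big(1-(k/D)^{2s}\big)_+\theta_k^2\ge D^{-2t}(r_\varepsilon^2-D^{-2s})=\frac{r_\varepsilon^2I_2}{D^{2t}I_0}.
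\]
As $\sum_l\omega(l/D)^2=(1+o(1))DI_2$, (\ref{Dr}) gives $v\ge u-o(1)$ uniformly in $\theta$. So $v\ge x+x'$ for small $\varepsilon$.

\medskip\noindent\underline{The variance of $T_D$:} Write
\begin{equation}\label{split}
T_D-v=\sum_kw_k(\xi_k^2-1)+2\sum_kw_k\mu_k\xi_k.
\end{equation}
Let $\Sigma$ be the covariance matrix of $(\xi_k)_{k\le D}$. The first sum has variance $\sigma^2=2\sum_{k,l}w_kw_l\Sigma_{kl}^2\ge1/V$. Since $\omega$ is unimodal, each set $J_a=\{k:w_k^2>a\}$ is an interval of integers. Hence
\[
\sum_{k,l}\min(w_k^2,w_l^2)\Sigma_{kl}^2=\int_0^\infty\sum_{k,l\in J_a}\Sigma_{kl}^2\,da\le V\int_0^\infty|J_a|\,da=V\sum_kw_k^2=\frac12,
\]
and so
\[
\sigma^2\le1+4\sum_{j\ge1}\rho_j^2\sum_kw_k|w_k-w_{k+j}|.
\]
The inner sums are at most $1$. For fixed $j$ they tend to zero, because $\omega$ is uniformly continuous. By dominated convergence, $\sigma^2\le1+o(1)$ uniformly in $\xi$.

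The operator norm $\delta$ of the matrix $M=(\sqrt{w_kw_l}\,\Sigma_{kl})$ satisfies
\[
\delta\le\max_kw_k\,\Big(1+2\sum_{j\le D}\rho_j\Big)=O(D^{-1/2})\cdot o(D^{1/2})\to0.
\]
The second term of (\ref{split}) has variance at most $4\delta v$.

\medskip\noindent\underline{The error probabilities:} Take any sequence of triples $(\varepsilon,\theta,\xi)$ with $\varepsilon\to0$, under either hypothesis. After extracting a subsequence, $\sigma\to\sigma_0\in(0,1]$, and $v$ is either bounded or tends to infinity. If $v\to\infty$, Chebyshev's inequality gives $T_D\to\infty$ in probability, so $\E[1-\varphi(T_D)]\to0$.

Suppose that $v$ is bounded. For $j\le m$, $(T_D-v)^j$ is a sum of terms involving at most $m$ noise coordinates each. Its expectation may therefore be computed as if $\xi$ were jointly Gaussian with covariance $\Sigma$. In that case, the second term of (\ref{split}) tends to zero in every $L^p$ with $p<\infty$. The cumulant of order $j\ge3$ of the first term is $2^{j-1}(j-1)!\,\mathrm{tr}(M^j)=O(\delta^{j-2})$. So the first $m$ moments of $T_D-v$, and those of $v-T_D$, converge to the moments of $\sigma_0Z$.

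By (\ref{sandwich}), $\varphi(T_D)\le\alpha\Lambda_x(T_D-v)$ under the null hypothesis, and $1-\varphi(T_D)\le\beta\Lambda_{x'}(v-T_D)$ under the alternative. The polynomial majorants of Lemma \ref{lem:kernel}(c) complete the proof.\qed

\subsection{Proof of Theorem \ref{thm:rep}}\label{s:rep}

Let $\Pm$ be the linear span of the bounded measurable functions that depend on at most $m$ coordinates. We shall majorize $\Psi_n$ and $1-\Psi_n$ by elements of $\Pm$, and then follow these majorants as the data are moved in the direction of the likelihood ratio. Two lemmas are needed. The first is the duality of \cite{Baz}, \cite{BGP}, on general spaces.

\begin{lemma}\label{lem:dual}
For every test $\Psi$ and every $\delta>0$, there is $p\in\Pm$ with $Qp=\sup_{\nu\in\M_m(Q)}\nu\Psi$ and $Q(\Psi-p)_+\le\delta$.
\end{lemma}

\noindent\emph{Proof.} Denote the supremum by $a$. It suffices to show that $\Psi-a$ lies in the $L^1(Q)$-closure of the convex cone $\{p-g:\ p\in\Pm,\ Qp=0,\ g\in L^1(Q),\ g\ge0\}$. Otherwise, the Hahn--Banach theorem gives $f\in L^\infty(Q)$ with $f\ge0$, with $Q(fp)=0$ for all centred $p\in\Pm$, and with $Q(f(\Psi-a))>0$. The measure with density $f/Qf$ then belongs to $\M_m(Q)$ and contradicts the definition of $a$.\qed

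\medskip
Given functions $h_i$ with $Q_ih_i=0$ and $|h_i|\le\eta$, define the probability measures
\[
Q^v=\bigotimes_i(1+vh_i)Q_i,\qquad|v|\le1/\eta.
\]
The second lemma takes the place of hypercontractivity, which is unavailable on general spaces.

\begin{lemma}\label{lem:extra}
Suppose that $\eta\le1/2$ and $\sum_iQ_ih_i^2\le1$. For $g\in\Pm$, the map $v\mapsto Q^vg$ is a polynomial of degree at most $m$. Its coefficients are bounded by $C_m\,Q|g|$, where $C_m$ depends only on $m$.
\end{lemma}

\noindent\emph{Proof.} Put $\sigma_i^2=Q_ih_i^2$ and
\[
\Gamma(v,b)=Q\Big[g\prod_i\big(1+vh_i-b(h_i^2-\sigma_i^2)\big)\Big].
\]
Each factor has mean one, so $\Gamma$ is a polynomial of degree at most $m$. For $x\in[0,1]$ and $b\in[1,2]$, we have $bh_i^2\le1$ and $x^2\le b$. With $\mathrm i=\sqrt{-1}$, it follows that
\[
|1+\mathrm ixh_i-b(h_i^2-\sigma_i^2)|^2=(1+b\sigma_i^2)^2-h_i^2\big[2b(1+b\sigma_i^2)-b^2h_i^2-x^2\big]\le(1+b\sigma_i^2)^2.
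\]
Thus $|\Gamma(\mathrm ix,b)|\le e^2Q|g|$ on this square. All norms on the space of bivariate polynomials of degree at most $m$ are equivalent, so the coefficients of $\Gamma$ are bounded by $C_mQ|g|$. Finally, $Q^vg=\Gamma(v,0)$.\qed

\medskip\noindent\underline{Step 1. Truncation:} Choose $\gamma_n\to0$ with $\gamma_n^{-3}\sum_iQ_if_i^4\to0$. Let $\bar f_i$ be $f_i\mathbf 1_{\{|f_i|\le\gamma_n\}}$ minus its $Q_i$-mean. Then
\[
\sum_iQ_i|f_i-\bar f_i|\le2\gamma_n^{-3}\sum_iQ_if_i^4\to0,\qquad\sum_iQ_i(f_i-\bar f_i)^2\le\gamma_n^{-2}\sum_iQ_if_i^4\to0.
\]
So $u_n=(\sum_iQ_i\bar f_i^2)^{1/2}\to u$. From now on, $h_i=\bar f_i/u_n$ and $\eta=2\gamma_n/u_n\to0$, and $n$ is large. Note that $\sum_iQ_ih_i^2=1$.

Maximal coupling gives a Markov kernel that sends $(1+\bar f_i)Q_i$ to $P_i$ and changes the coordinate with probability $Q_i|f_i-\bar f_i|/2$. Applied independently to all coordinates, these kernels send $\M_m(Q^{u_n})$ into $\M_m(P)$. By the union bound, they move each measure by $o(1)$ in total variation, uniformly. The same holds in the reverse direction. So (\ref{errors}) is unchanged if $P$ is replaced by $Q^{u_n}$.

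\medskip\noindent\underline{Step 2. Majorants:} Apply Lemma \ref{lem:dual}, with $\delta=3^{-N_n}/n$, to $\Psi_n$ under $Q$ and to $1-\Psi_n$ under $Q^{u_n}$. We obtain $p,q\in\Pm$ with $Qp\le\alpha+o(1)$ and $Q^{u_n}q\le\beta+o(1)$. Since $dQ^v/dQ^w\le3^{N_n}$ for $|v|,|w|\le1/(2\eta)$,
\begin{equation}\label{major}
\sup_{|v|\le1/(2\eta)}Q^v\big[(\Psi_n-p)_++(1-\Psi_n-q)_+\big]\to0.
\end{equation}
In particular, $Q^v|p|=Q^vp+o(1)$ and $Q^v|q|=Q^vq+o(1)$, uniformly in this range of $v$.

Call a sequence $g=g_n\in\Pm$ \emph{tame} if $\limsup_n\sup_{|v|\le L}Q^v|g|<\infty$ for every $L$. Lemma \ref{lem:extra} shows that $p$ is tame. We may also apply it with the base measure $Q^{u_n}$ and the functions $h_i/(2(1+u_nh_i))$, for which $Q^v$ has the parameter $2(v-u_n)$. This shows that the polynomial $v\mapsto Q^vq$ has bounded coefficients. Hence $q$ is tame, and
\begin{equation}\label{cost}
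Q|p|\le\alpha+o(1),\qquad Q^u|q|\le\beta+o(1).
\end{equation}
The sum $U=\sum_ih_i$ is tame as well, since under $Q^v$ it has mean $v$ and variance at most $2$.

\medskip\noindent\underline{Step 3. Shift operators:} For real $d$ and $v$, let $R_{d,v}$ be the tensor product of the one-coordinate operators
\[
g\longmapsto(1-d)g+Q_i\big[(d+vh_i)g\big].
\]
These operators fix constants. So, for $g\in\Pm$, $R_{d,v}g$ is a polynomial in $(d,v)$ of degree at most $m$, with coefficients in $\Pm$. The coefficient of $v^m$ is a constant function, since in each summand of $g$ that contributes to it, all $m$ coordinates are integrated out. A one-coordinate computation gives
\begin{equation}\label{semigroup}
R_{d,v}R_{d',v'}=R_{d+d'-dd',\,(1-d')v+v'},\qquad Q^w(R_{d,v}g)=Q^{(1-d)w+v}g.
\end{equation}
In particular, the operators $S_v=R_{0,v}$ satisfy $S_vS_w=S_{v+w}$. Also, $S_0g=g$ and $S_vU=U+v$.

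If $|v|\eta\le d\le1$, then $R_{d,v}$ is a Markov kernel, which resamples each coordinate with probability $d$. In this case, $Q^w|R_{d,v}g|\le Q^{(1-d)w+v}|g|$. The coefficients of the polynomial $R_{d,v}g$ are fixed linear combinations of its values on a fixed finite grid in $[1/2,1]\times[0,1]$. Consequently, \emph{if $g$ is tame, then all these coefficients are tame}. It follows that $S_vg$ is tame for each $v$, and that
\begin{equation}\label{cont}
Q^w|R_{d_n,v_n}g-S_vg|\to0\qquad\text{for each fixed $w$, whenever } d_n\to0,\ v_n\to v.
\end{equation}

\medskip\noindent\underline{Step 4. Shifts act pathwise:} Fix $v\in\R$ and set $d=\sqrt\eta$. Draw $X$ from $Q$, and then $Y$ from the kernel $R_{d,v}$ at $X$. By (\ref{semigroup}), $Y$ has law $Q^v$. We claim that
\begin{equation}\label{path}
g(Y)-S_vg(X)\to0\quad\text{in probability, for every tame }g.
\end{equation}
To prove this, realize $(X,Y)$ as the end of a Markov chain $X'\to X\to Y$, where $X'$ has law $Q^v$ and the first kernel is $R_{d,-(1-d)v}$. By (\ref{semigroup}), $X$ does have law $Q$. Put
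\[
A=g(Y),\qquad B=\E[A\mid X]=R_{d,v}g(X),\qquad B'=\E[B\mid X']=R_{2d-d^2,\,(2d-d^2)v}\,g(X').
\]
By (\ref{cont}), $B-S_vg(X)$ and $B'-g(X')$ tend to zero in $L^1$. The function $\psi(z)=\sqrt{1+z^2}$ is convex and Lipschitz, and $X'$ and $Y$ have the same law. So Jensen's inequality gives
\[
\E[\psi(A)]\ge\E[\psi(B)]\ge\E[\psi(B')]=\E[\psi(g(X'))]+o(1)=\E[\psi(A)]+o(1).
\]
Therefore the non-negative variable $\psi(A)-\psi(B)-\psi'(B)(A-B)$ has expectation $o(1)$. On the event $\{|A|,|B|\le L\}$, it is at least $c_L(A-B)^2$ for some $c_L>0$. As $A$ and $B$ are bounded in $L^1$, we conclude that $A-B\to0$ in probability. This proves (\ref{path}).

\medskip\noindent\underline{Step 5. The limit polynomials:} To a data point $X$, attach the two polynomials
\[
F_n^X(x)=\big[S_wp(X)\big]_{w=x-U(X)},\qquad G_n^X(x)=\big[S_wq(X)\big]_{w=x-U(X)}.
\]
Under $Q$, their coefficients are tight by Step 3, and $U$ converges in law to $Z$ by Lindeberg's theorem. Along a subsequence, $(F_n^X,G_n^X,U(X))$ therefore converges in law to some $(F,G,Z)$. The coefficients of $x^m$ do not depend on $X$, which gives (iii).

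Fix $v$, and apply (\ref{path}) to $U$ and to $S_wp$, $S_wq$ for $w=0,\dots,m$. We get $U(Y)-U(X)-v\to0$ in probability. By interpolation, the coefficients of $w\mapsto S_wp(Y)-S_{w+v}p(X)$ also tend to zero in probability, and likewise for $q$. The two shifts by $v$ cancel, so
\begin{equation}\label{invariance}
F_n^Y-F_n^X\to0\quad\text{and}\quad G_n^Y-G_n^X\to0\quad\text{in probability, coefficient by coefficient}.
\end{equation}
Under $Q$, the sum $\sum_ih_i^2$ has mean $1$ and variance at most $\eta^2$. A Taylor expansion then gives
\begin{equation}\label{LR}
dQ^v/dQ=\exp\big(vU-v^2/2+o_Q(1)\big).
\end{equation}
These densities are uniformly integrable, since their second moments are at most $e^{v^2}$. Let $\phi$ be a bounded Lipschitz function of the coefficients. Computing the limit of $\E[\phi(F_n^Y,G_n^Y)]$ once by (\ref{invariance}) and once by (\ref{LR}), we find that
\[
\E[\phi(F,G)]=\E\big[\phi(F,G)\,e^{vZ-v^2/2}\big]\qquad\text{for all }v\in\R.
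\]
By uniqueness of Laplace transforms, $(F,G)$ is independent of $Z$. (This last step is the argument of Basu's theorem.)

\medskip\noindent\underline{Step 6. Conclusion:} We have $F_n^X(U(X)+v)=S_vp(X)$, and similarly for $q$. So, by (\ref{path}), the law of $(p,q)$ under $Q^v$ converges to that of $(F(Z+v),G(Z+v))$. Now (i) follows from (\ref{cost}) and Fatou's lemma.

Let $\mathcal C$ be the closed set $\{(a,b)\in[0,\infty)^2:a+b\ge1\}$. For non-randomized tests, take instead $\mathcal C=\{(a,b)\in[0,\infty)^2:\max(a,b)\ge1\}$. By (\ref{major}), the distance from $(p,q)$ to $\mathcal C$ tends to zero in $Q^v$-probability. Hence, almost surely, $(F(Z+v),G(Z+v))\in\mathcal C$ for all rational $v$. By continuity, this holds for all real $v$. This proves (ii) and the non-negativity of $F$ and $G$.\qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{s:lower}

Choose $N$ with $u_0/\sqrt{V_N}<u$, and then $\delta>0$ with $(1+\delta)^{2+\tau/s}u_0^2=u^2V_N$. Let $\Sigma$ attain $V_N$, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. Thus $\sum_j\lambda_j^2=NV_N$. Set
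\[
D=D\big((1+\delta)r_\varepsilon\big),\qquad n=\lfloor D/N\rfloor,\qquad A=\frac{(1+\delta)r_\varepsilon^2}{\varepsilon^2D^{2t+1}I_0}.
\]
By (\ref{Dr}), $A^2DI_2=2u^2V_N$, so $A=O(D^{-1/2})$. For $i\le n$ and $j\le N$, let
\[
\mu_{ij}=\big(A\,\omega(iN/D)\lambda_j/V_N\big)^{1/2},\qquad B_i=\{(i-1)N+1,\dots,iN\}.
\]

\noindent\underline{The signals:} For signs $\chi=(\chi_{ij})\in\{-1,1\}^{n\times N}$, define $\theta^\chi$ by
\[
(b_k\theta_k^\chi)_{k\in B_i}=\varepsilon\sum_j\chi_{ij}\sqrt{\lambda_j}\,\mu_{ij}e_j,\qquad\theta_k^\chi=0\ \text{ for }k>nN.
\]
Then $\sum_{k\in B_i}(b_k\theta_k^\chi)^2=\varepsilon^2AN\omega(iN/D)$ for every $\chi$. Bounding $k$ by the endpoints of its block gives Riemann sums. Uniformly in $\chi$, we obtain
\begin{align*}
\|\theta^\chi\|^2&=(1+o(1))\,\varepsilon^2AD^{2t+1}I_0=(1+\delta+o(1))\,r_\varepsilon^2,\\
\sum_kk^{2s}(\theta^\chi_k)^2&=(1+o(1))\,\varepsilon^2AD^{2t+2s+1}I_1=(1+\delta)^{-1}+o(1).
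\end{align*}
So all the $\theta^\chi$ lie in $\Theta(r_\varepsilon)$ when $\varepsilon$ is small.

\medskip\noindent\underline{The array:} For $i\le n$, let $P_i=\bigotimes_j\mathcal N(\mu_{ij},1)$ on $\R^N$. Let $Q_i$ have density $\prod_j(1+\tanh(\mu_{ij}z_{ij}))$ with respect to the standard Gaussian law. Add one more coordinate $z_{n+1}\in\R^{\N}$, which is Gaussian white noise under both $P_{n+1}$ and $Q_{n+1}$. Then $f_{n+1}=0$, and
\[
1+f_i=\prod_je^{-\mu_{ij}^2/2}\cosh(\mu_{ij}z_{ij}),\qquad i\le n.
\]
This function is even in each $z_{ij}$, so its law under $Q_i$ is its law under the standard Gaussian measure. Hence
\[
\sum_iQ_if_i^2=\sum_{i\le n}\Big(\prod_j\cosh(\mu_{ij}^2)-1\Big)=\frac{1+o(1)}2\sum_{i,j}\mu_{ij}^4=(1+o(1))\frac{A^2DI_2}{2V_N}\to u^2.
\]
Moreover, $|e^{-\mu^2/2}\cosh(\mu z)-1|\le\mu^2\cosh z$ for $|\mu|\le1$. So $\sum_iQ_if_i^4=O(nA^4)\to0$, and (\ref{LAN}) holds.

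\medskip\noindent\underline{The tests:} Let $y^\chi(z)$ be the sequence equal to $\varepsilon\sum_j\chi_{ij}\sqrt{\lambda_j}\,z_{ij}e_j$ on $B_i$, and to $\varepsilon z_{n+1}$ on $B_{n+1}=\{k>nN\}$. Given the test $\Psi$ for the SM (\ref{SM}), put $\Psi^\chi(z)=\Psi(y^\chi(z))$. Observe that a noise sequence belongs to $\Xi_m(\rho)$ if its restrictions to $B_1,\dots,B_{n+1}$ are $m$-wise independent, the first $n$ having law $\mathcal N(0,\Sigma)$ and the last being white.

If $z$ has a law in $\M_m(P)$, then $y^\chi(z)=b\theta^\chi+\varepsilon\xi$ for a noise $\xi$ of this kind. Thus
\begin{equation}\label{allchi}
\sup_{\nu\in\M_m(P)}\nu(1-\Psi^\chi)\le\beta\qquad\text{for every }\chi.
\end{equation}
Next, choose any $\nu_\chi\in\M_m(Q)$ for each $\chi$. Draw $\chi$ uniformly, and then $z$ from $\nu_\chi$. Any $m$ blocks of $z$ are then mutually independent and jointly independent of $\chi$. Multiplication by independent signs turns $Q_i$ into the standard Gaussian law. So $y^\chi(z)=\varepsilon\xi$, again for a noise of the above kind. It follows that
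\[
2^{-nN}\sum_\chi\ \sup_{\nu\in\M_m(Q)}\nu\Psi^\chi\le\alpha.
\]
Select a $\chi$ whose supremum is at most $\alpha$. By (\ref{allchi}), the tests $\Psi^\chi$ satisfy (\ref{errors}). They are non-randomized if $\Psi$ is.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{s:main}

\underline{Upper bounds:} Here $K(x)=1+x^2$ and $\zeta_1=0$. The solution of (N) has $x+x'=\kappa$. The equations in (R) are solved by
\[
x=\frac{\beta\kappa^{\mathrm{rand}}}{\alpha+\beta},\qquad x'=\frac{\alpha\kappa^{\mathrm{rand}}}{\alpha+\beta},
\]
whose sum is $\kappa^{\mathrm{rand}}$. If $u$ exceeds the relevant constant, it still does so after $\alpha$ and $\beta$ are multiplied by a factor slightly below one. Proposition \ref{prop:upper}, applied to these smaller values, gives tests with error probabilities at most $\alpha$ and $\beta$ for small $\varepsilon$. This proves the upper bounds in (\ref{sharp}).

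\medskip\noindent\underline{Reduction of the lower bounds:} If $\liminf u_\varepsilon(\tilde r_\varepsilon)<u_0$, the assumption of Proposition \ref{prop:lower} holds with non-randomized tests. Theorem \ref{thm:rep} then provides a pair $(F,G)$ for every $u>u_0/\sqrt V$. The same reasoning applies to $\tilde r_\varepsilon^{\,\mathrm{rand}}$. So it suffices to show that (i)--(iii) force $u\ge\kappa^{\mathrm{rand}}$ in general, and $u\ge\kappa$ in the non-randomized case. This also covers $V=\infty$.

\medskip\noindent\underline{Randomized tests:} By Lemma \ref{lem:kernel}(b), (i) and (ii),
\[
1\le\E[F(z)+G(z)]\le\alpha K(z)+\beta K(u-z)\qquad\text{for all }z.
\]
Let $x,x'>0$ solve the equations in (R), and take $z=ux/(x+x')$. If $u<x+x'$, the right-hand side is less than $\alpha K(x)+\beta K(x')=1$ by Lemma \ref{lem:kernel}(a). So $u\ge x+x'$. This argument is valid for every $\ell$.

\medskip\noindent\underline{Non-randomized tests:} Let $E=\{F(0)<1,\ G(u)<1\}$. On $E$ we have $F(u)\ge1$, so there is a smallest $x^*\in(0,u]$ with $F(x^*)\ge1$. Since $G\ge1$ on $[0,x^*)$,
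\begin{equation}\label{cross}
F(x^*)\ge1\quad\text{and}\quad G(x^*)\ge1\qquad\text{on }E.
\end{equation}
Let $c,c'\ge0$ be the non-random coefficients of $x^2$ in $F$ and $G$. Then (i) reads $c+\E[F(0)]\le\alpha$ and $c'+\E[G(u)]\le\beta$. Put
\[
\alpha'=\alpha-\mathbb P\big(F(0)\ge1\big),\qquad\beta'=\beta-\mathbb P\big(F(0)<1,\ G(u)\ge1\big),\qquad\Delta=1-\alpha-\beta>0.
\]
Then
\[
c+\E[F(0)\mathbf 1_E]\le\alpha',\qquad c'+\E[G(u)\mathbf 1_E]\le\beta',\qquad w:=\mathbb P(E)=\Delta+\alpha'+\beta'>0.
\]
The square root of a non-negative quadratic with leading coefficient $c$ is $\sqrt c$-Lipschitz. So (\ref{cross}) gives $1\le\sqrt{F(0)}+\sqrt c\,x^*$ on $E$. Let $\bar x=\E[x^*\mid E]$. By the Jensen and Cauchy--Schwarz inequalities,
\[
1\le\sqrt{\E[F(0)\mathbf 1_E]/w}+\sqrt c\,\bar x\le\sqrt{\alpha'}\,\sqrt{1/w+\bar x^2}.
\]
The same inequality holds with $\beta'$ and $u-\bar x$ in place of $\alpha'$ and $\bar x$. Hence $\alpha',\beta'>0$ and
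\[
u\ge L+L',\qquad\text{where}\quad L=\sqrt{1/\alpha'-1/w},\quad L'=\sqrt{1/\beta'-1/w}.
\]
Regard $L+L'$ as a function of $(\alpha',\beta')$, with $\Delta$ fixed and $w=\Delta+\alpha'+\beta'$. We have
\[
LL'=\frac1w\sqrt{\frac{(\Delta+\alpha')(\Delta+\beta')}{\alpha'\beta'}}>\frac1w,\qquad\text{so}\qquad 2\frac{\partial(L+L')}{\partial\alpha'}=-L\Big(\frac1{\alpha'}+\frac1w\Big)+\frac1{w^2L'}<0.
\]
By symmetry, $L+L'$ also decreases in $\beta'$. As $\alpha'\le\alpha$ and $\beta'\le\beta$, it is at least its value at $(\alpha,\beta)$. There $w=1$, and the value is $\kappa$.\qed

\subsection{Proof of Theorem \ref{thm:m}}\label{s:m}

(b) The lower bound was proved in Section \ref{s:main}. For the upper bound, let $u>x+x'$, and take $\hat x=x+\delta$ and $\hat x'=x'+\delta'$ with small $\delta,\delta'>0$. On $(\zeta_\ell,\infty)$, each $H_j$ with $1\le j\le\ell$ is positive, increasing and convex, so $K''>0$ there. We can therefore arrange that $\alpha K'(\hat x)=\beta K'(\hat x')$ and $\hat x+\hat x'<u$. The pair $(\hat x,\hat x')$ solves the equations in (R) once $\alpha$ and $\beta$ are divided by $\alpha K(\hat x)+\beta K(\hat x')>1$. Proposition \ref{prop:upper} now gives error probabilities at most $\alpha$ and $\beta$ for small $\varepsilon$.

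(a) We have $x_\alpha>x_{2\alpha}\ge\zeta_{\ell+1}>\zeta_\ell$. The pair $x=x'=x_{2\alpha}$ solves the equations in (R), so (b) gives the randomized constant. The pair $x=x'=x_\alpha$ solves (N), which gives the non-randomized upper bound as in Section \ref{s:main}.

For the matching lower bound, suppose that Theorem \ref{thm:rep} provides $(F,G)$ with $\max(F,G)\ge1$ for some $u<2x_\alpha$. Let
\[
W=\E[F(Z)+G(Z+u)\mid F,G],
\]
so that $\E[W]\le2\alpha$. Define $E$ and $x^*$ as in (\ref{cross}), where the degree played no role. We use Lemma \ref{lem:kernel}(a) and (b). Outside $E$, we have $W\ge1/K(0)>2\alpha$. On $E$,
\[
W\ge\frac1{K(x^*)}+\frac1{K(u-x^*)}.
\]
If $x^*$ or $u-x^*$ is below $\zeta_{\ell+1}$, this exceeds $1/K(\zeta_{\ell+1})\ge2\alpha$. Otherwise, by convexity, it is at least $2/K(u/2)>2\alpha$. So $W>2\alpha$ almost surely, which is a contradiction.

(c) For $m=\infty$, the argument of Section \ref{s:upper} applies to all moments. When $v$ is bounded, every limit law of $T_D-v$ is therefore that of $\sigma_0Z$ with $\sigma_0\in(0,1]$. As $z_\alpha,z_\beta>0$, a threshold slightly above $z_\alpha$ gives the upper bound. The proof in Section \ref{s:lower} remains valid with $\M_\infty(Q)=\{Q\}$ and $\M_\infty(P)=\{P\}$. By Step 1 of Section \ref{s:rep}, (\ref{LR}) and the Neyman--Pearson lemma, (\ref{errors}) then forces $u\ge z_\alpha+z_\beta$.\qed

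\subsection{Proof of Corollary \ref{cor:NP}}\label{s:NP}

Necessity follows from Theorem \ref{thm:rep} and the lower bounds on $u$ in Sections \ref{s:main} and \ref{s:m}. For sufficiency, take $\Psi_n=\varphi(U)$, with $U$ as in Section \ref{s:rep} and $\varphi$ given by (N) or (R). By Step 1 of that section, we may replace $P$ by $Q^{u_n}$.

Under any law in $\M_m(Q)$, the first $m$ moments of $U$ are those under $Q$. The same is true of $u_n-U$ for $\M_m(Q^{u_n})$ and $Q^{u_n}$. Under the product laws, both are sums of independent centred terms bounded by $2\eta\to0$, with total variance tending to one. So these moments converge to those of $Z$. Since $u\ge x+x'$, (\ref{sandwich}) gives $\varphi(U)\le\alpha\Lambda_x(U)$ and $1-\varphi(U)\le\beta\Lambda_{x'}(u-U)$. Lemma \ref{lem:kernel}(c) with $\sigma=1$ now yields (\ref{errors}).\qed

\end{document}
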